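# A SHORT PROOF OF THE LIMIT THEOREM FOR DIMENSION REDUCTION BY CANONICAL CORRELATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The CANCOR method of Fung, He, Liu and Shi (2002) estimates $\mathrm{Cov}[E(x|y)]$ by projecting the predictors on splines in the response. We give a short proof of the root-$n$ limit theorem for its eigenvalues and eigenvectors under the original conditions. These require a stationary sample with $\beta$-mixing rate $O(k^{-r})$ for some $r>2$, $4+\delta$ moments, an inverse regression curve with bounded derivative, a response density bounded above and below on a compact interval, and a number of knots growing between $n^{1/4}$ and $n^{1/2-\epsilon}$. One elementary inequality replaces both the blocking construction and the eigenvalue bound for the spline Gram matrix, and it treats uniform and sample-quantile knots together. Examples show that the original statement needs two corrections, which we make: dependent data require long-run variances, and a repeated positive eigenvalue need not have a normal limit.

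*Key words and phrases:* Asymptotic distribution, canonical correlation, mixing, quadratic variation, sliced inverse regression, splines.

## 1. Introduction

Suppose that a scalar response $y$ is to be explained by a few linear combinations of a predictor $x\in R^p$. Sliced inverse regression (SIR), due to Li (1991), looks for these combinations through the matrix $\mathbf\Delta=\mathrm{Cov}[E(x|y)]$. Its limit theory for independent observations was developed by Hsing and Carroll (1992) and Zhu and Ng (1995). Fung, He, Liu and Shi (2002) replaced the slices by B-splines and called the method CANCOR. Their Theorem 1 concerns the asymptotic normality of the estimated eigenvalues and eigenvectors for $\beta$-mixing data. A related spline estimator was studied by Zhu and Yu (2007).

The difficulty is to show that the estimate of $\mathbf\Delta$ differs from a sample mean by $o_P(n^{-1/2})$. Fung et al. split the difference into three terms. They bound these using a spline approximation theorem, a Gram matrix bound from Chen (1991), and an independent-block construction based on Yu (1994) and Dehling and Philipp (1982). The argument is written for uniform knots, and the modifications for sample-quantile knots are left to the reader. Random knots do call for care: with a fixed number of slices, they can change the limit law of SIR (Portier (2016)).

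For independent data, such remainders can be handled by conditioning on all the $y_i$ and using properties of projections; see Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). That argument does not carry over to mixing data, because $x_i-E(x_i|y_i)$ need not be centered given $y_1,\ldots,y_n$. Chen and Christensen (2015) treat series regression with $\beta$-mixing regressors through a matrix exponential inequality, but they take the errors to be martingale differences.

Here we keep the remainder in one piece, as the maximum of a least squares criterion. We bound it using a single inequality, which says that a centered sum of the terms $w_if(y_i)$ is at most $O_P(\sqrt n\log n)$ times the quadratic variation norm of $f$, for all $f$ at once. This inequality follows from Cauchy–Schwarz and a telescoping sum. The proof needs no blocking, coupling, exponential inequality or Gram matrix. Since the bound is uniform in $f$, it also applies to splines with random knots. The only limit theorem we quote is the classical one of Ibragimov (1962), applied to a fixed sequence that does not involve splines.

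The individual devices have earlier sources. The covariance bound uses the argument of Yoshihara (1976), and variance bounds free of the number of cells in a partition appear in Viennet (1997). The telescoping is the Rademacher–Menshov dyadic method. It was used for square variation by Lewko and Lewko (2012) and for mixing empirical distribution functions by Rio (2017). Bounding integrals by variation norms goes back to Young (1936); see Dudley (1992) for empirical processes. Comparing empirical and population norms on spline spaces is standard (Huang (1998)), and our maximum is an offset process of the kind studied by Liang, Rakhlin and Sridharan (2015). Our contribution is to combine these ideas so that one bound controls the noise, the design and the knots.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 shows why the original statement must be corrected. Section 5 contains some remarks, and all proofs are in Section 6.

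## 2. The CANCOR Estimator

Let $W_i=(x_i,y_i)$, $i\ge1$, be strictly stationary, with $x_i\in R^p$ and $y_i\in[a,b]$. Write $F$ for the distribution function of $y_1$ and $F_n$ for the empirical distribution function of $y_1,\ldots,y_n$. Take $H=H_n$ internal knots, either

$$t_j=a+\frac{j(b-a)}{H+1}\qquad\text{or}\qquad t_j=\inf\Big\{t:F_n(t)\ge\frac j{H+1}\Big\},\qquad j=1,\ldots,H.$$

Quantile levels $j/H$, as written by Fung et al., are also allowed. The knots divide $[a,b]$ into the cells $[a,t_1],(t_1,t_2],\ldots,(t_H,b]$. We will see that they are distinct with probability tending to one, so the treatment of coincident knots is immaterial.

Fix $m\ge1$. Let $\pi=(\pi_1,\ldots,\pi_{H+m})^T$ be the normalized B-splines of order $m$, and let $\mathcal S$ be their span. We use only their basic properties (de Boor (1978)): they are nonnegative, they sum to one, each is supported on at most $m$ adjacent cells, and each is a polynomial of degree less than $m$ on every cell.

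With $\mathbf\Pi=(\pi(y_1),\ldots,\pi(y_n))^T$ and $\mathbf X^*=(x_1-\bar x,\ldots,x_n-\bar x)^T$, the estimator is

$$\mathbf\Delta_n=n^{-1}\mathbf X^{*T}\mathbf\Pi(\mathbf\Pi^T\mathbf\Pi)^+\mathbf\Pi^T\mathbf X^*,\tag{2.1}$$

where $+$ denotes the Moore–Penrose inverse. The case $m=1$ is SIR.

## 3. Asymptotic Properties

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\mathbf\Delta$, with orthonormal eigenvectors $\eta_l$, and let $K^*$ be its rank. Define $\hat\lambda_l$ and $\hat\eta_l$ from $\mathbf\Delta_n$ in the same way, choosing signs so that $\hat\eta_l^T\eta_l\ge0$. Put $\zeta(v)=E(x_1|y_1=v)$. The mixing coefficients are

$$\beta_k=\sup_{j\ge1}E\sup\big\{|P(B|W_1,\ldots,W_j)-P(B)|:B\in\sigma(W_i,\ i\ge j+k)\big\}.$$

The conditions are those of Fung et al. In their (A2) the exponent is printed as $r$, an evident misprint for $-r$.

(A1) $E\|x_1\|^{4+\delta}<\infty$ for some $\delta>0$.

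(A2) $\beta_k=O(k^{-r})$ for some $r>2$.

(A3) $\zeta$ has a bounded derivative on $[a,b]$.

(A4) $F$ has a density that lies between two positive constants on $[a,b]$.

(A5) $n/H^4\to0$, and $n^{1-\delta_0}/H^2\to\infty$ for some $\delta_0>0$.

Define

$$\mathbf N_i=(x_i-Ex_1)(x_i-Ex_1)^T-(x_i-\zeta(y_i))(x_i-\zeta(y_i))^T.$$

For a stationary sequence $\xi=(\xi_i)$ of random vectors, denote its long-run covariance by

$$\Gamma(\xi)=\mathrm{Cov}(\xi_1)+\sum_{k\ge1}\{\mathrm{Cov}(\xi_1,\xi_{1+k})+\mathrm{Cov}(\xi_{1+k},\xi_1)\}.$$

**Theorem 1.** *Assume* (A1)–(A5), *with any $m\ge1$ and either choice of knots. Then $\sqrt n(\mathbf\Delta_n-\mathbf\Delta)\to_d\mathbf Z$, a centered Gaussian symmetric matrix with $\mathrm{Cov}(\mathrm{vec}\,\mathbf Z)=\Gamma(\mathrm{vec}\,\mathbf N)$. Moreover:*

(i) *If $\lambda_l$ is simple or zero, then*

$$\sqrt n(\hat\lambda_l-\lambda_l)\to_dN(0,\sigma_l^2),\qquad\sigma_l^2=\Gamma(\eta_l^T\mathbf N\eta_l).$$

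*When $\lambda_l=0$, we have $\sigma_l^2=0$.*

(ii) *If $\lambda_l$ is simple, then*

$$\sqrt n(\hat\eta_l-\eta_l)\to_dN(0,\mathbf\Sigma_l),\qquad\mathbf\Sigma_l=\Gamma\big((\mathbf\Delta-\lambda_l\mathbf I)^+\mathbf N\eta_l\big).$$

*In particular, this holds for all $l\le K^*$ when $\lambda_1>\cdots>\lambda_{K^*}>0$.*

(iii) *For an eigenvalue $\lambda$ of any multiplicity, let $\mathbf Q$ have as columns the $\eta_l$ with $\lambda_l=\lambda$. The corresponding variables $\sqrt n(\hat\lambda_l-\lambda)$ converge jointly in distribution to the ordered eigenvalues of $\mathbf Q^T\mathbf Z\mathbf Q$.*

**Remark 3.1.** The conclusions differ from those printed by Fung et al. in two ways. First, their variances are ordinary covariances. These agree with $\Gamma$ for independent observations, and more generally when the $\mathbf N_i$ are uncorrelated. Second, they assert (i) for repeated positive eigenvalues as well, where the correct limit is given by (iii). No hypothesis has been added, and Theorem 1 gives the limit law in every case covered by their statement.

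## 4. Two Examples

Both examples satisfy (A1)–(A4), and $H$ may be any sequence satisfying (A5).

**Example 4.1 (Dependence).** Let $y_1$ be uniform on $[-1,1]$. At each step keep the current value with probability $1/2$, and otherwise draw a new independent uniform value. Then $\beta_k\le2^{-k}$. Take $x_i=y_i$, so that $\mathbf N_i=y_i^2$ and $\mathrm{Cov}(\mathbf N_1,\mathbf N_{1+k})=2^{-k}\cdot4/45$. The limiting variance of $\sqrt n(\hat\lambda_1-\lambda_1)$ is $4/15$, whereas the printed formula gives $4/45$. For $m\ge2$ this can be checked without Theorem 1, since $\mathbf\Delta_n$ is then the sample variance of the $y_i$.

**Example 4.2 (A repeated eigenvalue).** Let the $y_i$ be independent and uniform on $[0,2\pi]$, and take $x_i=\sqrt2(\cos y_i,\sin y_i)^T$. Then $\mathbf\Delta=\mathbf I$ and

$$\mathbf N_i-\mathbf I=\begin{pmatrix}\cos2y_i&\sin2y_i\\ \sin2y_i&-\cos2y_i\end{pmatrix}.$$

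By (iii), $\sqrt n(\hat\lambda_1-1)\to_d(Z_1^2+Z_2^2)^{1/2}$, where $Z_1,Z_2$ are independent $N(0,1/2)$. This limit is positive almost surely, so it is not a centered normal variable.

## 5. Concluding Remarks

The proof uses less than (A1)–(A5). Besides (A4), it needs only $E\|x_1\|^4<\infty$, $\sum\beta_k^{1/2}<\infty$, a Lipschitz $\zeta$, $n/H^4\to0$ and $H\log^2n=o(\sqrt n)$. The knots may be any measurable functions of the data, provided that all cell lengths lie between two fixed positive multiples of $1/H$ with probability tending to one.

The price of the uniform bound is a factor $\log^2n$ in one term of the remainder. Condition (A5) absorbs this factor, so the full original range of $H$ is retained.

## 6. Proofs

After a translation and a change of scale, assume that $Ex_1=0$ and $[a,b]=[0,1]$. Put $u_i=x_i-\zeta(y_i)$. The positive constants $c$ and $C$ may change between occurrences, but never depend on $n$, the sample or the function $f$. Note that (A2) gives $\sum\beta_k^{1/2}<\infty$. The theorem rests on the following expansion.

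**Lemma 6.1.** *Under* (A1)–(A5),

$$\mathbf\Delta_n-\frac1n\sum_{i=1}^n\mathbf N_i=O_P\Big(\frac{H\log^2n}{n}+\frac1{H^2}\Big)=o_P(n^{-1/2}).\tag{6.1}$$

**Proof of Theorem 1.** We use the theorem of Ibragimov (1962). It states that if a strictly stationary real sequence $\xi$ has $E|\xi_1|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and its strong mixing coefficients satisfy $\sum\alpha_k^{\epsilon/(2+\epsilon)}<\infty$, then $\Gamma(\xi)$ converges and $n^{-1/2}\sum_{i\le n}(\xi_i-E\xi_1)\to_dN(0,\Gamma(\xi))$. The limit may be degenerate.

Now $\mathbf N_i=\zeta(y_i)\zeta(y_i)^T+\zeta(y_i)u_i^T+u_i\zeta(y_i)^T$ has mean $\mathbf\Delta$, and it has four moments because $\zeta$ is bounded. Since $\alpha_k\le\beta_k$, Ibragimov's theorem applies with $\epsilon=2$ to every linear function of $\mathbf N_i$. With $\mathbf A=\mathbf\Delta_n-\mathbf\Delta$, Lemma 6.1 therefore gives $\sqrt n\mathbf A\to_d\mathbf Z$.

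What remains is standard perturbation theory (see Eaton and Tyler (1991)), which we include for completeness. Take $\lambda$ and $\mathbf Q$ as in (iii). Let $\hat{\mathbf Q}$ contain the corresponding $\hat\eta_l$, and let $\mathbf D$ be diagonal with entries $\hat\lambda_l-\lambda$. Weyl's inequality says that the ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. Hence $\mathbf D=O_P(n^{-1/2})$. Multiplying the identity $(\mathbf\Delta-\lambda\mathbf I)\hat{\mathbf Q}=\hat{\mathbf Q}\mathbf D-\mathbf A\hat{\mathbf Q}$ by $(\mathbf\Delta-\lambda\mathbf I)^+$ and by $\mathbf Q^T$ gives, with $\mathbf B=\mathbf Q^T\hat{\mathbf Q}$,

$$\hat{\mathbf Q}-\mathbf Q\mathbf B=(\mathbf\Delta-\lambda\mathbf I)^+(\hat{\mathbf Q}\mathbf D-\mathbf A\hat{\mathbf Q}),\qquad\mathbf B\mathbf D=\mathbf Q^T\mathbf A\hat{\mathbf Q}.\tag{6.2}$$

The matrix $\hat{\mathbf Q}-\mathbf Q\mathbf B$ is thus $O_P(n^{-1/2})$, and its columns are orthogonal to those of $\mathbf Q$. So $\mathbf B^T\mathbf B=\mathbf I+O_P(n^{-1})$, and $\mathbf B=\mathbf U+O_P(n^{-1})$ for some orthogonal $\mathbf U$. The second equation in (6.2) becomes

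$$\mathbf D=\mathbf U^T\mathbf Q^T\mathbf A\mathbf Q\mathbf U+O_P(n^{-1}).$$

By Weyl's inequality this proves (iii), and hence (i) for simple eigenvalues. If $\lambda=0$, then $\mathbf Q^T\zeta(y_i)=0$ almost surely. Thus $\mathbf Q^T\mathbf N_i\mathbf Q=0$ and $\mathbf Q^T\mathbf Z\mathbf Q=0$, which completes (i).

If $\lambda_l$ is simple, the sign convention lets us take $\mathbf U=1$. Since $(\mathbf\Delta-\lambda_l\mathbf I)^+\eta_l=0$, the first equation in (6.2) gives $\hat\eta_l-\eta_l=-(\mathbf\Delta-\lambda_l\mathbf I)^+\mathbf A\eta_l+O_P(n^{-1})$. This proves (ii). $\square$

We turn to Lemma 6.1. The entries of a symmetric matrix are linear combinations of finitely many values of its quadratic form. It therefore suffices to prove (6.1) for each scalar predictor $v^Tx_i$, and **from now on $p=1$**.

Extend all functions on $[0,1]$ by zero to the real line, and define the quadratic variation norm by

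$$\|f\|_*^2=\sup\sum_k\{f(v_k)-f(v_{k-1})\}^2,$$

where the supremum is over finite increasing sequences of real numbers. This norm is at least $\sup|f|$ and at most the total variation of $f$. For any partition of $[0,1]$ into finitely many intervals $I$,

$$\|f^2\|_*\le2\|f\|_*^2,\qquad\|f\|_*^2\le2\sum_I\|f1_I\|_*^2.\tag{6.3}$$

The first bound follows by factoring a difference of squares. The second holds because, between any two given points, at most two of the functions $f1_I$ have a nonzero increment.

We need one probabilistic lemma and one deterministic lemma.

**Lemma 6.2.** *Assume* (A2) *and* (A4). *Let $w_i=w(W_i)$ be real with $Ew_1^4<\infty$, and put*

$$S_w(f)=\sum_{i=1}^n\big[w_if(y_i)-E\{w_1f(y_1)\}\big].$$

*There are random variables $V_w=O_P(\sqrt n\log n)$ such that, almost surely, $|S_w(f)|\le V_w\|f\|_*$ simultaneously for all Borel $f$ with $\|f\|_*<\infty$.*

**Lemma 6.3.** *Assume* (A3) *and* (A4), *and suppose that every cell has length in $[c/H,C/H]$. Then the class $\mathcal G=\{s-\zeta:s\in\mathcal S\}$ contains a function $f_0$ with $\sup|f_0|\le C/H$, and*

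$$\|f\|_*^2\le CH\Big(\int f^2dF+H^{-2}\Big)\qquad\text{for all }f\in\mathcal G.\tag{6.4}$$

**Proof of Lemma 6.1.** We apply Lemma 6.2 with $w_i=1$, $u_i$ and $x_i$, obtaining $V_1$, $V_u$ and $V_x$. Write $M(f)=\sum_if(y_i)^2$. Since $E(u_1|y_1)=0$, we have $S_u(f)=\sum_iu_if(y_i)$.

Constants belong to $\mathcal S$, so (2.1) and Pythagoras' theorem give

$$n\mathbf\Delta_n=\sum_ix_i^2-n\bar x^2-\min_{s\in\mathcal S}\sum_i\{x_i-s(y_i)\}^2.$$

Substituting $x_i-s(y_i)=u_i-f(y_i)$ with $f=s-\zeta$, and $\mathbf N_i=x_i^2-u_i^2$, we obtain

$$n\mathbf\Delta_n-\sum_i\mathbf N_i+n\bar x^2=\max_{f\in\mathcal G}\{2S_u(f)-M(f)\}.\tag{6.5}$$

We first check that Lemma 6.3 applies with probability tending to one. This is clear for uniform knots. For quantile knots, Lemma 6.2 applied to indicators gives $\sup|F_n-F|\le\sqrt2V_1/n$, which is $o_P(1/H)$ by (A5). Since $F_n(t_j-)\le j/(H+1)\le F_n(t_j)$ and $F$ is continuous, it follows that $\max_j|F(t_j)-j/(H+1)|=o_P(1/H)$. Condition (A4) then gives the required cell lengths.

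Next, Lemma 6.2 applied to $f^2$, together with (6.3), gives

$$n\int f^2dF\le M(f)+2V_1\|f\|_*^2.$$

Insert this in (6.4). Because $HV_1/n=o_P(1)$, the resulting term in $\|f\|_*^2$ can be absorbed on the left. Thus, with probability tending to one,

$$\|f\|_*^2\le\frac{CH}n\{M(f)+nH^{-2}\}\qquad\text{for all }f\in\mathcal G.$$

On this event, the arithmetic–geometric mean inequality shows that every $f\in\mathcal G$ satisfies

$$2|S_u(f)|\le2V_u\|f\|_*\le M(f)+R_n,\qquad R_n=nH^{-2}+CHV_u^2/n.$$

The maximum in (6.5) therefore lies between $-R_n-2M(f_0)$ and $R_n$. Here $R_n=O_P(nH^{-2}+H\log^2n)$ and $M(f_0)\le CnH^{-2}$. Also $n\bar x^2\le2V_x^2/n=O_P(\log^2n)$. This proves the first equality in (6.1), and (A5) gives the second.

If the quantile levels are $j/H$, then $t_H=\max_iy_i$ and the last cell contains no data. Discard that cell and set the functions in $\mathcal G$ to zero on it. Identity (6.5) is unchanged, and the argument above and the proof of Lemma 6.3 apply to the remaining cells. $\square$

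**Proof of Lemma 6.3.** Choose $\tau_k$ in the support of $\pi_k$, and let $f_0=\sum_k\zeta(\tau_k)\pi_k-\zeta$. Then

$$|f_0(y)|\le\sum_k\pi_k(y)|\zeta(\tau_k)-\zeta(y)|\le C/H.$$

For a polynomial $q$ of degree less than $m$ and a cell $I$, we have $\|q1_I\|_*^2\le C|I|^{-1}\int_Iq^2dy$. Indeed, both sides are squared norms on an $m$-dimensional space, and neither changes when $I$ is rescaled to unit length.

Fix $t\in I$. On $I$ we can write $f=s-\zeta=q-\rho$, where $q=s-\zeta(t)$ is such a polynomial and $\rho=\zeta-\zeta(t)$. By (A3), the supremum and total variation of $\rho1_I$ are at most $C/H$. Hence

$$\|f1_I\|_*^2\le CH\int_Iq^2dy+CH^{-2}\le CH\int_If^2dy+CH^{-2}.$$

Summing over the cells and using (6.3) and (A4) gives (6.4). $\square$

**Proof of Lemma 6.2.** For $l\ge0$, let $\mathcal J_l$ be the partition of $[0,1)$ into the intervals $[j2^{-l},(j+1)2^{-l})$. Almost surely no $y_i$ equals $1$. Put $T_l(w)^2=\sum_{J\in\mathcal J_l}S_w(1_J)^2$. By Cauchy–Schwarz,

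$$\Big|S_w\Big(\sum_{J\in\mathcal J_l}c_J1_J\Big)\Big|\le T_l(w)\Big(\sum_Jc_J^2\Big)^{1/2}.\tag{6.6}$$

We first bound $T_l(w)$ uniformly in $l$. The vector $g(W_i)=(w_i1_J(y_i))_{J\in\mathcal J_l}$ has Euclidean norm $|w_i|$, and $T_l(w)=\|\sum_i\{g(W_i)-Eg(W_1)\}\|$. Let $\mu_k$ be the law of $(W_1,W_{1+k})$ minus the product of its marginals. The measure $|\mu_k|$ has mass at most $2\beta_k$, and it is bounded by the sum of those two laws. By Cauchy–Schwarz, a term at lag $k$ in the expansion of $ET_l(w)^2$ satisfies

$$\Big|\int g(z)^Tg(z')\,d\mu_k\Big|\le(2\beta_k)^{1/2}\Big(\int w(z)^2w(z')^2\,d|\mu_k|\Big)^{1/2}\le2\beta_k^{1/2}(Ew_1^4)^{1/2}.$$

Each diagonal term is at most $Ew_1^2$. Consequently,

$$ET_l(w)^2\le n\Big(1+4\sum_k\beta_k^{1/2}\Big)(Ew_1^4)^{1/2}\le Cn,\tag{6.7}$$

and the same bound holds with $|w|$ in place of $w$.

Let $f_l$ be the step function whose value on each $J\in\mathcal J_l$ is the value of $f$ at the left endpoint of $J$, and let $f_{-1}=0$. The difference $f_l-f_{l-1}$ is constant on each $J\in\mathcal J_l$, and its nonzero values are increments of $f$ over nonoverlapping intervals. (For $l=0$ the value is $f(0)-f(-1)$.) So (6.6) gives

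$$|S_w(f_l-f_{l-1})|\le T_l(w)\|f\|_*.\tag{6.8}$$

Stop at $L=\lceil\log_2n\rceil$. Then $|f-f_L|\le h=\sum_{J\in\mathcal J_L}o_J1_J$ on $[0,1)$, where $o_J$ is the oscillation of $f$ on $J$. We have $\sum o_J^2\le\|f\|_*^2$, so $Eh(y_1)^2\le C\|f\|_*^2/n$ by (A4). Using (6.6) and Cauchy–Schwarz once more,

$$|S_w(f-f_L)|\le S_{|w|}(h)+2nE\{|w_1|h(y_1)\}\le\{T_L(|w|)+C\sqrt n\}\|f\|_*.\tag{6.9}$$

Adding (6.8) for $l=0,\ldots,L$ to (6.9) proves the required inequality with

$$V_w=\sum_{l=0}^LT_l(w)+T_L(|w|)+C\sqrt n.$$

This variable does not depend on $f$, and (6.7) gives $EV_w=O(\sqrt n\log n)$. $\square$

## References

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277-301.

Chen, H. (1991). Polynomial splines and nonparametric regression. *J. Nonparametr. Statist.* **1**, 143-156.

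Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188**, 447-465.

de Boor, C. (1978). *A Practical Guide to Splines.* Springer, New York.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689-701.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Dudley, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20**, 1968-1982.

Eaton, M. L. and Tyler, D. E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. *Ann. Statist.* **19**, 260-271.

Fung, W. K., He, X., Liu, L. and Shi, P. (2002). Dimension reduction based on canonical correlation. *Statist. Sinica* **12**, 1093-1113.

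Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20**, 1040-1061.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26**, 242-272.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349-382.

Lewko, A. and Lewko, M. (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* **262**, 2561-2607.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-327.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Mach. Learn. Res.* **40**, 1260-1285.

Portier, F. (2016). An empirical process view of inverse regression. *Scand. J. Statist.* **43**, 827-844.

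Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467-492.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* **35**, 237-252.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67**, 251-282.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94-116.

Zhu, L. P. and Yu, Z. (2007). On spline approximation of sliced inverse regression. *Sci. China Ser. A* **50**, 1289-1302.

Zhu, L. X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5**, 727-736.
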